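# Unbiased D-optimal partitioning: randomized designs for heterogeneous treatment effects without a linear model

Claude

*Autonomous unpublished manuscript*

**Abstract**

D-optimal partitioning divides $n$ individuals with $d$ covariates into treatment and control groups so that least squares estimates of heterogeneous treatment effects are as precise as possible. If the outcomes are not linear in the covariates, these estimates are biased, even under random assignment. We ask whether the partition can be drawn so that ordinary least squares, with no correction, is exactly unbiased for all potential outcomes. With fixed group sizes, this can be impossible already for $d=2$. With random group sizes, we show that it is possible whenever $dL\log^3 n$ is small, where $L$ is the largest leverage score. The design can be sampled exactly in expected polynomial time, and it has no first-order cost in D-efficiency or variance. For bounded standardized covariates, the condition is $n\gg d^2\log^3 n$. This is sharp up to the logarithmic factor: for $n\ll d^2$, there are covariates for which no D-efficient design makes least squares even $\sqrt n$-consistent.

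## 1 Introduction

An experimenter who wants to know which individuals benefit from an intervention usually regresses the outcome on the covariates and their interactions with the treatment. Wang et al. (2026) showed that choosing the most precise assignment for this regression amounts to maximizing the product of the determinants of two information matrices, one for each group. They called this problem *D-optimal partitioning*.

Their criterion is derived from a linear model. When that model fails, the regression still has a natural target, namely the best linear approximation to the individual treatment effects. A deterministic partition may miss this target badly. Ordinary randomization helps, but it leaves least squares biased in finite samples (Freedman, 2008; Lin, 2013). The known general remedies change the estimator.

We ask whether the choice of partition can remove the bias by itself, while keeping the efficiency that motivated the partitioning problem. For a single sample, the answer is classical: least squares is unbiased if the sample is drawn with probability proportional to the determinant of its information matrix. An experiment, however, needs both a set and its complement to be unbiased samples, and choosing the distribution of one determines that of the other. The obvious analogue, which draws a partition with probability proportional to the product of the two determinants, is biased.

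Our construction deliberately makes one group slightly larger. Thinning the larger group produces a set comparable to the smaller one, and we choose the distribution so that the errors of these two sets cancel. This gives a linear equation, and the difference in group sizes is what makes it solvable. A fair coin then decides which group is treated.

Our contributions are as follows. 1) We identify the bias of least squares with the gradient of the D-optimal partitioning objective with respect to the covariates, and we show that fixed group sizes can rule out unbiasedness. 2) We construct an exactly unbiased, asymptotically efficient design for small $dL\log^3n$, together with an exact sampler. 3) We prove a lower bound that matches this condition up to the logarithmic factor. 4) For small $d^2L$, we show that unbiasedness can be achieved using only nearly D-optimal partitions. For fixed $d$ and $L=O(1/n)$, their optimality gap is $O(n^{-2})$, whereas coin flipping has an expected gap of order at least $n^{-1}$.

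## 2 Literature review

Freedman (2008) drew attention to the bias of regression adjustment under randomization. Lin (2013) established the asymptotic properties of the interacted regression, and Ding et al. (2019) studied it as an estimator of treatment effect heterogeneity. Lei & Ding (2021) showed that, under complete randomization, the bias is asymptotically negligible when $dL\to0$. Our lower bound shows that, for the vector of coefficients, optimizing the design cannot extend this range in the worst case.

Exactly unbiased estimators of the average effect have been obtained by leaving out observations (Wu & Gagnon-Bartsch, 2018; Abadie et al., 2025) and by subtracting an estimate of the bias (Chang et al., 2024). Unmodified least squares is known to be unbiased in special cases, such as saturated models (Miratrix et al., 2013). We allow arbitrary outcomes, impose only a leverage condition on the covariates, and treat the whole coefficient vector.

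The closest antecedents concern a single sample. Midzuno (1951) gave a sampling scheme that makes the ratio estimator unbiased, and Singh & Srivastava (1980) did so for the regression estimator. Dereziński & Warmuth (2018) proved unbiasedness in any dimension under volume sampling. The underlying identity goes back to Jacobi (see Ben-Tal & Teboulle, 1990), and we use it as well. These results do not cover the complement of the sample. We are not aware of an earlier design that handles both groups for general covariates.

Balanced designs include the cube method (Deville & Tillé, 2004; Davezies et al., 2024), minimax mixtures of assignments (Kallus, 2021), and the Gram–Schmidt walk (Harshaw et al., 2024). Their exact unbiasedness guarantees concern estimators that are linear in the assignment. Marcus et al. (2015) proved that small leverage scores allow the two information matrices to be balanced in any dimension, and Jadbabaie et al. (2026) found such partitions in polynomial time. Neither result addresses bias. Section 5 borrows the flight phase of the cube method, with covariance control in the manner of Bansal & Garg (2017), and adds a new final rounding step.

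## 3 Model and unbiased designs

Section 3.1 defines unbiased designs. Section 3.2 relates them to the partitioning objective, and Section 3.3 gives two obstructions. We consider the problem without a budget constraint throughout.

### 3.1 Derivation and formulation

Let $X\in\mathbb R^{n\times d}$ have full column rank and rows $x_i^\top$, with $n\ge3$. Let $U=X(X^\top X)^{-1/2}$ have rows $u_i^\top$, and let $P=I-UU^\top$. The leverage scores are $\ell_i=\|u_i\|^2$. They sum to $d$, so $L=\max_i\ell_i\ge d/n$. We express regression coefficients in the basis $U$, which does not affect unbiasedness.

A partition is a vector $Z\in\{\pm1\}^n$, identified with its treated set $S=\{i:Z_i=1\}$. Define
$$A_S=\sum_{i\in S}u_iu_i^\top,\qquad D(S)=\det A_S,\qquad R_S=A_S^{-1}U^\top\operatorname{diag}(1_S).$$
The partition is *admissible* if $D(S)D(S^c)>0$. A *basis* is a set $B$ with $|B|=d$ and $D(B)>0$.

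The potential outcomes $y^+,y^-\in\mathbb R^n$ are arbitrary and fixed. We observe $y_i^+$ for $i\in S$ and $y_i^-$ otherwise, and fit $Z_iu_i^\top\theta+u_i^\top\beta$ by least squares. This is the same as fitting each group separately. The estimator and its target are
$$\hat\theta=\tfrac12\left(R_Sy^+-R_{S^c}y^-\right),\qquad \theta^*=\tfrac12U^\top(y^+-y^-).$$
Thus, $2u_i^\top\theta^*$ is the best linear approximation to the individual effect $y_i^+-y_i^-$. If the model has an intercept, its average over $i$ is the average treatment effect, and the average of $2u_i^\top\hat\theta$ is the estimator of Lin (2013). Writing $e^\pm=Py^\pm$ and using $R_SU=I$, we have
$$\hat\theta-\theta^*=\tfrac12\left(R_Se^+-R_{S^c}e^-\right).\tag{1}$$

**Definition 3.1.** *A design is a probability distribution on admissible partitions. It is symmetric if $Z$ and $-Z$ have the same law. It is unbiased if $\mathbb E\hat\theta=\theta^*$ for all $y^+,y^-$, or equivalently if $\mathbb ER_S=\mathbb ER_{S^c}=U^\top$.*

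We measure precision in two ways. First, let $M=\sum_iZ_iu_iu_i^\top$. In the linear model with unit noise variance, the covariance of $\hat\theta$ given $Z$ is
$$(I-M^2)^{-1}=\tfrac14\left(A_S^{-1}+A_{S^c}^{-1}\right).\tag{2}$$
D-optimal partitioning maximizes $f(S;U)=\log D(S)+\log D(S^c)$. Equivalently, it maximizes the *D-efficiency*
$$\operatorname{eff}(Z)=\det(I-M^2)^{1/d}=4\left(D(S)D(S^c)\right)^{1/d}\le1.$$

Second, for arbitrary outcomes, let $\bar e=(e^++e^-)/2$ and
$$\sigma_v(e)^2=\sum_i(v^\top u_i)^2e_i^2.$$
Replacing both information matrices in (1) by the ideal value $I/2$ gives the error $U^\top\operatorname{diag}(Z)\bar e$. Under coin flipping, its variance in direction $v$ is $\sigma_v(\bar e)^2$. This is the usual first-order variance of least squares, and it is our benchmark.

### 3.2 Connection to the partitioning objective

Let $\mathcal W=\{W\in\mathbb R^{n\times d}:U^\top W=0\}$, and define $F_W(S)=\operatorname{tr}\left((R_S+R_{S^c})W\right)$.

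**Proposition 3.1.** *We have $\frac{d}{dt}f(S;U+tW)\big|_{t=0}=2F_W(S)$. A symmetric design is unbiased if and only if $\mathbb EF_W(S)=0$ for all $W\in\mathcal W$.*

In other words, a symmetric design is unbiased precisely when the observed covariates are a stationary point of its expected D-optimal partitioning objective, with respect to perturbations orthogonal to their span.

### 3.3 Impossibility with high leverage or fixed group sizes

**Proposition 3.2.** *Consider any unbiased design.*

*i) We must have $L\le\frac12$.*

*ii) Suppose that $\mathbf 1$ is in the column space of $X$, that $x_1=\frac1n\sum_ix_i$, and that $|S|$ is constant. Then the two groups have exactly equal covariate means with probability one.*

For example, let $x_i=(1,t_i)^\top$, where $t_2,\dots,t_n$ are linearly independent over $\mathbb Q$ and $t_1$ is their mean. Equal means would force individual 1 to be alone in its group, which is inadmissible. Thus, no design with fixed group sizes is unbiased, however large $n$ is.

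Drawing $S$ with probability proportional to $D(S)D(S^c)$ also fails. For $d=1$ and leverage scores $(\frac12,\frac14,\frac14)$, this rule gives the first entry of $\mathbb ER_S$ the value $\frac45u_1$, rather than $u_1$.

## 4 Efficient unbiased designs

Section 4.1 states the main result, and Section 4.2 describes the design. Section 4.3 shows that the leverage condition is nearly necessary. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants whose values may vary.

### 4.1 Main result

**Theorem 4.1.** *Let $\varepsilon=(dL\log^3n)^{1/4}$. If $\varepsilon\le c$, there is a symmetric unbiased design with the following properties.*

*i) We have $\operatorname{eff}(Z)\ge1-4\varepsilon^2$ with probability at least $1-2n^{-3}$, and $\mathbb E(I-M^2)^{-1}\preceq(1+C\varepsilon^2)I$.*

*ii) For all potential outcomes and every unit vector $v$,*
$$\operatorname{Var}(v^\top\hat\theta)^{1/2}\le\sigma_v(\bar e)+C\sum_{\pm}\left(\varepsilon\,\sigma_v(e^\pm)+L\|e^\pm\|\right).$$

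Call an instance *$K$-bounded* if $X^\top X=nI$ and all entries of $X,y^+,y^-$ lie in $[-K,K]$. Then $\hat\theta_j-\theta_j^*$ is $\sqrt n$ times the error in the $j$th coefficient of the original regression. Writing $\sigma_j$ for the $j$th coordinate direction, we have $L\le K^2d/n$, $\sigma_j(e^\pm)\le K^2$ and $\|e^\pm\|\le K\sqrt n$. For fixed $K$, it follows that
$$\frac{d^2\log^3n}{n}\to0\quad\Longrightarrow\quad\mathbb E\hat\theta=\theta^*\ \text{ and }\ \mathbb E(\hat\theta_j-\theta_j^*)^2\le\sigma_j(\bar e)^2+o(1)\tag{3}$$
for large $n$, uniformly over $j$ and the outcomes.

### 4.2 Construction and sampling

For a nonnegative measure $\nu$ on admissible sets, define the *coverage* of a basis $B$ by
$$\kappa_\nu(B)=\sum_S\nu(S)\left(\frac{1\{B\subseteq S\}}{D(S)}+\frac{1\{B\subseteq S^c\}}{D(S^c)}\right).$$

**Lemma 4.1.** *Suppose that $\kappa_\nu(B)=2$ for every basis $B$. Then $\nu$ is a probability measure. Drawing $S$ from $\nu$, and treating $S$ or $S^c$ according to a fair coin, gives an unbiased design.*

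We build $\nu$ from two components. The first is close to independent assignment. Set
$$p=\frac{1+\varepsilon}2,\qquad q=1-p,\qquad\rho=\frac qp,\qquad\zeta=4\sqrt{dL\log n}=\frac{4\varepsilon^2}{\log n}.$$
Under $\mathbb P_p$, each individual belongs to $S$ independently with probability $p$. Let
$$\mathcal G=\left\{S:\|A_S-pI\|_F\le\zeta,\ |\operatorname{tr}(A_S-pI)|\le\zeta\right\}.$$
Define $a(S)=D(S)/p^d$ and $b(S)=D(S^c)/q^d$. Let $r=b/a-1$ on $\mathcal G$, and $r=0$ elsewhere.

Given $S$, keep each of its members independently with probability $\rho$, and let $S'$ be the complement of the kept set. Write $(\mathcal T\phi)(S)=\mathbb E[\phi(S')\mid S]$. We solve
$$\phi+\mathcal T\left((1+r)\phi\right)=2\tag{4}$$
and set $g=b\,\phi\,1_{\mathcal G}$ and $\nu_1(S)=g(S)\mathbb P_p(S)$. The eigenvalues of $\mathcal T$ are the powers of $-\rho$, so $I+\mathcal T$ is invertible because $p>q$.

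The coverage of $\nu_1$ turns out to be $2-h(B)$, where
$$h(B)=\mathbb E_p[\phi1_{\mathcal G^c}\mid B\subseteq S]+\mathbb E_p[\phi1_{\mathcal G^c}\mid B\subseteq S^c].$$
This deficit is very small. We remove it with a second component, in which one group is a basis. For functions on bases, define
$$(\mathcal K\psi)(B)=\sum_{B':\,B'\cap B=\emptyset}\frac{D(B')}{D(B'^c)}\,\psi(B').$$
We solve
$$\psi+\mathcal K\psi=2+(n^3-1)h\tag{5}$$
and set $\nu_2(B)=D(B)\psi(B)$ and $\nu=(1-n^{-3})\nu_1+n^{-3}\nu_2$.

**Lemma 4.2.** *If $\varepsilon\le c$, then (4) and (5) have solutions with $|\phi-1|\le C\varepsilon$ and $|\psi-1|\le\frac12$. Moreover, $0\le g\le1+C\varepsilon$, the measure $\nu$ is supported on admissible sets, and $\kappa_\nu\equiv2$.*

The design of Theorem 4.1 is the symmetrization of $\nu$. Its variance bounds include the rare second component.

---
**Algorithm 1** Sampling an unbiased partition.

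*Step 1:* With probability $1-n^{-3}$, draw $S$ from $\mathbb P_p$ and let $w=g(S)$. Otherwise, draw a basis $S$ with probability $D(S)$ and let $w=\psi(S)$.

*Step 2:* Accept $S$ with probability $w/2$. If it is rejected, return to Step 1.

*Step 3:* Treat $S$ or $S^c$ according to a fair coin.

---

Equations (4)–(5) have exponentially many unknowns, but Step 2 only needs a bounded unbiased estimate of $w$.

**Proposition 4.1.** *If $\varepsilon\le c$, Algorithm 1 samples the design exactly and can be implemented in expected polynomial time in the real-number model.*

### 4.3 Impossibility beyond the threshold

**Theorem 4.2.** *Let $d,m$ be powers of two with $d\le m\le2^{-17}d^2$, and let $n=(1+2^{17})m$. There is a matrix $X\in\mathbb R^{n\times d}$ with the following property. For every design with $\mathbb P(\operatorname{eff}(Z)\ge\frac12)\ge\frac12$, there are an index $j$ and potential outcomes such that the instance is $257$-bounded and*
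$$\mathbb E(\hat\theta_j-\theta_j^*)^2\ge c\,\frac{d^2}n.$$

The benchmark $\sigma_j(\bar e)^2$ is bounded, so the conclusion of (3) fails when $d^2/n\to\infty$. The theorem does not assume unbiasedness. Beyond the threshold, a D-efficient design can reduce the worst-case bias only by converting it into variance.

## 5 Mixtures of nearly D-optimal partitions

The design of Section 4 is efficient to first order, but it does not improve on the balance of coin flipping. Under a stronger leverage condition, unbiasedness is compatible with a much smaller optimality gap on every draw. Let $\sigma(e)^2=\sum_i\ell_ie_i^2$.

**Theorem 5.1.** *Let $0<\delta\le1$, and suppose that $\eta=500\,d^2L/\delta^2\le\frac12$. There is a symmetric unbiased design with the following properties.*

*i) Every partition in its support satisfies $\|M\|_2\le\eta$ and $|\mathbf 1^\top Z|\le\eta n$. Its objective value $f$ is within $2d\eta^2$ of the optimum.*

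*ii) We have $\mathbb E(w^\top Z)^2\le(1+\delta)\|w\|^2$ for every $w\perp\mathbf 1$.*

*iii) For all potential outcomes,*
$$\left(\mathbb E\|\hat\theta-\theta^*\|^2\right)^{1/2}\le\sqrt{1+\delta}\left(\sigma(\bar e)+\eta\,\sigma(e^+)+\eta\,\sigma(e^-)\right).$$

Fix $d$ and $\delta$, and suppose that $L=O(1/n)$. The loss $-\log\det(I-M^2)$ is then $O(n^{-2})$ on every draw. This order cannot be improved, as the intercept-only model with odd $n$ shows. Under coin flipping, the expected loss is at least $\mathbb E\operatorname{tr}M^2=\sum_i\ell_i^2\ge d^2/n$.

In the same regime, the two group sizes differ by $O(1)$. Thus, a bounded amount of randomness in the group sizes overcomes the obstruction in Proposition 3.2(ii).

## 6 Conclusion

The finite-sample bias of the interacted regression can be removed at the design stage, with no first-order loss of precision. For bounded covariates, the worst-case threshold for doing so lies between $n\asymp d^2$ and $n\asymp d^2\log^3n$.

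We do not know whether the logarithmic factor is needed. Theorem 5.1 is an existence result, and we have not optimized the constants in any of our bounds. Both constructions treat each individual with probability one half, so a treatment budget would require a different argument.

## References

Abadie, A., Ghadiri, M., Jadbabaie, A. & JafariNodeh, M. (2025), 'Unbiased regression-adjusted estimation of average treatment effects in randomized controlled trials', arXiv:2511.03236.

Bansal, N. & Garg, S. (2017), Algorithmic discrepancy beyond partial coloring, *in* 'Proceedings of the 49th ACM Symposium on Theory of Computing'.

Ben-Tal, A. & Teboulle, M. (1990), 'A geometric property of the least squares solution of linear equations', *Linear Algebra and its Applications* **139**.

Chang, H., Middleton, J. A. & Aronow, P. M. (2024), 'Exact bias correction for linear adjustment of randomized controlled trials', *Econometrica* **92**(5).

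Davezies, L., Hollard, G. & Vergara Merino, P. (2024), 'Revisiting randomization with the cube method', arXiv:2407.13613.

Dereziński, M. & Warmuth, M. K. (2018), 'Reverse iterative volume sampling for linear regression', *Journal of Machine Learning Research* **19**(23).

Deshpande, A. & Rademacher, L. (2010), Efficient volume sampling for row/column subset selection, *in* 'Proceedings of the 51st IEEE Symposium on Foundations of Computer Science'.

Deville, J.-C. & Tillé, Y. (2004), 'Efficient balanced sampling: The cube method', *Biometrika* **91**(4).

Ding, P., Feller, A. & Miratrix, L. (2019), 'Decomposing treatment effect variation', *Journal of the American Statistical Association* **114**(525).

Freedman, D. A. (2008), 'On regression adjustments in experiments with several treatments', *The Annals of Applied Statistics* **2**(1).

Harshaw, C., Sävje, F., Spielman, D. A. & Zhang, P. (2024), 'Balancing covariates in randomized experiments with the Gram–Schmidt walk design', *Journal of the American Statistical Association* **119**(548).

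Huber, M. (2016), 'Nearly optimal Bernoulli factories for linear functions', *Combinatorics, Probability and Computing* **25**(4).

Jadbabaie, A., Saberi, A. & Sra, S. (2026), 'Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time', arXiv:2609.23855.

Kallus, N. (2021), 'On the optimality of randomization in experimental design: How to randomize for minimax variance and design-based inference', *Journal of the Royal Statistical Society* **B83**(2).

Lei, L. & Ding, P. (2021), 'Regression adjustment in completely randomized experiments with a diverging number of covariates', *Biometrika* **108**(4).

Lin, W. (2013), 'Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique', *The Annals of Applied Statistics* **7**(1).

Marcus, A. W., Spielman, D. A. & Srivastava, N. (2015), 'Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem', *Annals of Mathematics* **182**(1).

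McDiarmid, C. (1989), On the method of bounded differences, *in* 'Surveys in Combinatorics', Cambridge University Press.

Midzuno, H. (1951), 'On the sampling system with probability proportionate to sum of sizes', *Annals of the Institute of Statistical Mathematics* **3**.

Miratrix, L. W., Sekhon, J. S. & Yu, B. (2013), 'Adjusting treatment effect estimates by post-stratification in randomized experiments', *Journal of the Royal Statistical Society* **B75**(2).

Singh, P. & Srivastava, A. K. (1980), 'Sampling schemes providing unbiased regression estimators', *Biometrika* **67**(1).

Wang, J., Xie, W. & Ryzhov, I. O. (2026), 'D-optimal partitioning: design of experiments under heterogeneous treatment effects', preprint.

Wu, E. & Gagnon-Bartsch, J. A. (2018), 'The LOOP estimator: Adjusting for covariates in randomized experiments', *Evaluation Review* **42**(4).

## 7 Appendix: proofs

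### 7.1 Proof of Proposition 3.1

The derivative of $\log\det\left((U+tW)^\top\operatorname{diag}(1_S)(U+tW)\right)$ at $t=0$ is $2\operatorname{tr}(R_SW)$. Adding the same expression for $S^c$ proves the first claim.

Since $R_SU=I$, the equation $\mathbb ER_S=U^\top$ is equivalent to $(\mathbb ER_S)P=0$. This holds if and only if $\operatorname{tr}((\mathbb ER_S)W)=0$ for all $W\in\mathcal W$. For a symmetric design, $\mathbb ER_S=\mathbb ER_{S^c}$, and the second claim follows.

### 7.2 Proof of Proposition 3.2

Multiplying the $i$th columns of $\mathbb ER_S=\mathbb ER_{S^c}=U^\top$ by $u_i^\top$ gives
$$\mathbb E\left[1\{i\in S\}\,u_i^\top A_S^{-1}u_i\right]=\mathbb E\left[1\{i\notin S\}\,u_i^\top A_{S^c}^{-1}u_i\right]=\ell_i.\tag{6}$$
A leverage score within a group is at most one. Adding the two expectations therefore gives $2\ell_i\le1$.

For (ii), let $v=U^\top\mathbf 1/\sqrt n$. Then $\|v\|=1$, $Uv=\mathbf 1/\sqrt n$, $u_1=v/\sqrt n$ and $v^\top A_Sv=|S|/n$. Let $G$ be the group containing individual 1. Take $i=1$ in (6), multiply the two expectations by the constants $|S|$ and $n-|S|$, and add. This gives
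$$\mathbb E\left[(v^\top A_Gv)(v^\top A_G^{-1}v)\right]=1.$$
By Cauchy–Schwarz, the product is at least one, with equality only if $A_Gv=(|G|/n)v$. Since $A_Gv=n^{-1/2}\sum_{i\in G}u_i$, the mean over $G$ equals the overall mean almost surely. The same is then true of the other group.

### 7.3 Proof of Lemma 4.1

For $D(S)>0$, we have the following sums over bases:
$$D(S)=\sum_{B\subseteq S}D(B),\qquad D(S)R_S=\sum_{B\subseteq S}D(B)R_B.\tag{7}$$
The first is the Cauchy–Binet formula, and the second is Jacobi's identity. To verify the second, let $V$ be $U$ with its $j$th column replaced by $y$, and use subscripts to select rows. Cramer's rule and Cauchy–Binet give
$$D(S)(R_Sy)_j=\det(U_S^\top V_S)=\sum_{B\subseteq S}\det U_B\det V_B=\sum_{B\subseteq S}D(B)(R_By)_j.$$

For the full set, (7) gives $\sum_BD(B)=1$ and $\sum_BD(B)R_B=U^\top$. Hence
$$2\sum_S\nu(S)=\sum_BD(B)\kappa_\nu(B)=2,$$
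$$\sum_S\nu(S)(R_S+R_{S^c})=\sum_BD(B)\kappa_\nu(B)R_B=2U^\top.$$
After symmetrization, $\mathbb ER_S=\mathbb ER_{S^c}=U^\top$.

### 7.4 Proof of Lemma 4.2

We have $1/n\le dL\le\varepsilon^4$. Thus, taking $c$ small makes $n$ large and both $dL$ and $\zeta$ small. Write $\xi=1_S-p\mathbf 1$ and $H=A_S-pI=\sum_i\xi_iu_iu_i^\top$.

*Step 1: the set $\mathcal G$.* Fix the membership of any $d$ individuals. Their terms contribute at most $dL$ to each of $\|H\|_F$ and $|\operatorname{tr}H|$. Let $H'$ be the sum of the remaining terms. Since $\sum_i\ell_i^2\le dL$, we have $\mathbb E_p\|H'\|_F\le\frac12\sqrt{dL}$. Also, $\mathbb E_p\operatorname{tr}H'=0$.

Changing the membership of $i$ changes $\|H'\|_F$ and $\operatorname{tr}H'$ by at most $\ell_i$. The inequality of McDiarmid (1989) therefore bounds the probability of each one-sided deviation of size $t$ by $\exp(-2t^2/(dL))$. Taking $t=2\sqrt{dL\log n}$ gives, for every basis $B$,
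$$\mathbb P_p(\mathcal G^c\mid B\subseteq S)\le3n^{-8},\qquad\mathbb P_p(\mathcal G^c\mid B\subseteq S^c)\le3n^{-8}.\tag{8}$$

We have $a=\det(I+H/p)$ and $b=\det(I-H/q)$. Apply $|\log(1+x)-x|\le x^2$, valid for $|x|\le\frac12$, to the eigenvalues. On $\mathcal G$, this gives $|\log a|,|\log b|\le C\zeta$. Thus, the sets in $\mathcal G$ are admissible, and $\|r\|_\infty\le C\zeta$.

*Step 2: solving (4).* Let $\mathcal E_i$ average over coordinate $i$ under $\mathbb P_p$, and let $\mathcal E=\prod_i\mathcal E_i$. The operator $\mathcal T$ is the product of the commuting Markov kernels $\mathcal T_i=\mathcal E_i-\rho(I-\mathcal E_i)$. Telescoping gives
$$\mathcal T^k-\mathcal E=(-\rho)^k\sum_{i=1}^n\mathcal T_1^k\cdots\mathcal T_{i-1}^k(I-\mathcal E_i)\,\mathcal E_{i+1}\cdots\mathcal E_n.$$
Thus, $\mathcal T^k-\mathcal E$ can be written as a signed combination of product Markov kernels with total absolute weight $2\min(1,n\rho^k)$. Define
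$$\mathcal S=\tfrac12\mathcal E+\sum_{k\ge1}(-1)^{k-1}(\mathcal T^k-\mathcal E).\tag{9}$$
Then $(I+\mathcal T)\mathcal S=\mathcal T$. Since $\rho\le e^{-2\varepsilon}$, the total weight in (9) is at most $C\varepsilon^{-1}\log n$.

The operator $\mathcal A\phi=-\mathcal S(r\phi)$ therefore has norm at most $C\zeta\varepsilon^{-1}\log n\le C\varepsilon$ with respect to the supremum norm. The series
$$\phi=\sum_{j\ge0}\mathcal A^j1\tag{10}$$
converges and satisfies $|\phi-1|\le C\varepsilon\le\frac12$. Applying $I+\mathcal T$ to $\phi=1-\mathcal S(r\phi)$ gives (4). The bounds on $g$ follow from Step 1.

*Step 3: coverage of $\nu_1$.* By the definitions of $a,b,g$,
$$\kappa_{\nu_1}(B)=\mathbb E_p[(1+r)\phi1_{\mathcal G}\mid B\subseteq S]+\mathbb E_p[\phi1_{\mathcal G}\mid B\subseteq S^c].$$
Suppose that $S$ is drawn from $\mathbb P_p$ conditioned on $B\subseteq S^c$. Then $S'$ contains $B$, and it contains every other individual independently with probability $1-p\rho=p$. Hence $\mathbb E_p[\chi\mid B\subseteq S]=\mathbb E_p[\mathcal T\chi\mid B\subseteq S^c]$ for every function $\chi$. Since $r=0$ outside $\mathcal G$,
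$$\kappa_{\nu_1}(B)=\mathbb E_p\left[\mathcal T((1+r)\phi)+\phi\mid B\subseteq S^c\right]-h(B)=2-h(B).$$
By (8), $0\le h\le9n^{-8}$.

*Step 4: solving (5).* Every basis has $\operatorname{tr}A_B\le dL$. Therefore $A_{B^c}\succeq(1-dL)I$ and $D(B^c)=\det(I-A_B)\ge1-dL$. In particular, every basis is admissible.

Let $\mathcal V$ average over a basis $B'$ drawn with probability $D(B')$. By (7), $\mathbb P(i\in B')=1-\det(I-u_iu_i^\top)=\ell_i$. The operator $\Delta=\mathcal K-\mathcal V$ can thus be written as
$$(\Delta\psi)(B)=\mathbb E\left[1\{B\cap B'=\emptyset\}\left(\frac1{D(B'^c)}-1\right)\psi(B')\right]-\sum_{i\in B}\ell_i\,\mathbb E\left[\frac{\psi(B')}{|B\cap B'|}\,\Big|\,i\in B'\right].\tag{11}$$
Its norm is at most $dL/(1-dL)+dL\le3dL$.

The inverse of $I+\mathcal V$ is $\mathcal N=I-\frac12\mathcal V$, which has norm at most $\frac32$. Consequently, (5) is solved by
$$\psi=\sum_{j\ge0}(-\mathcal N\Delta)^j\left(1+(n^3-1)\mathcal Nh\right),\tag{12}$$
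and $|\psi-1|\le C(dL+n^{-5})\le\frac12$. Finally, $\kappa_{\nu_2}=\psi+\mathcal K\psi$, so
$$\kappa_\nu=(1-n^{-3})(2-h)+n^{-3}\left(2+(n^3-1)h\right)=2.$$

### 7.5 Proof of Theorem 4.1

Unbiasedness follows from Lemmas 4.1 and 4.2. Exchanging the groups preserves $M^2$, and up to sign it exchanges $e^+$ and $e^-$ in (1). The claimed bounds are symmetric in $e^+,e^-$, so it suffices to bound second moments under $\nu$.

*The second component.* We use a standard bound for volume sampling (Dereziński & Warmuth, 2018). For a unit vector $v$ and a basis $B$, Cauchy–Binet gives
$$D(B)\,v^\top A_B^{-1}v=\det(A_B+vv^\top)-D(B)=\sum_{J\subset B,\ |J|=d-1}\det(A_J+vv^\top).$$
The sum of these determinants over all $(d-1)$-sets is $\det(I+vv^\top)-1=1$, and each such set lies in at most $n$ bases. Thus $\sum_BD(B)A_B^{-1}\preceq nI$. Also, $A_{B^c}^{-1}\preceq2I$.

The component $n^{-3}\nu_2$ has mass at most $2n^{-3}$. By (2), it contributes at most $Cn^{-2}I$ to $\mathbb E(I-M^2)^{-1}$. Since $R_SR_S^\top=A_S^{-1}$, it contributes at most $Cn^{-2}(\|e^+\|^2+\|e^-\|^2)$ to $\mathbb E(v^\top(\hat\theta-\theta^*))^2$. Both contributions fit within the claimed bounds, because $1/n\le L\le\varepsilon^4$.

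*The first component.* On $\mathcal G$, we have $M=\varepsilon I+2H$, so $\|M\|_2\le\varepsilon+2\zeta\le2\varepsilon$. This proves (i).

For $U^\top e=0$, let $N(e)=\sum_i\xi_ie_iu_i$. Then $R_Se=A_S^{-1}N(e)$ and $R_{S^c}e=-A_{S^c}^{-1}N(e)$. Moreover,
$$A_S^{-1}=\frac{I-HA_S^{-1}}p,\qquad A_{S^c}^{-1}=\frac{I+HA_{S^c}^{-1}}q.$$
Both inverses have norm at most $C$ on $\mathcal G$. There, (1) gives
$$\left|v^\top(\hat\theta-\theta^*)-\tfrac12v^\top N\left(\frac{e^+}p+\frac{e^-}q\right)\right|\le C\|Hv\|\sum_\pm\|N(e^\pm)\|.\tag{13}$$
The linear term has $L^2(\mathbb P_p)$ norm
$$\sigma_v\left(\frac{\rho^{1/2}e^++\rho^{-1/2}e^-}2\right)\le\sigma_v(\bar e)+C\varepsilon\sum_\pm\sigma_v(e^\pm).$$

The $\xi_i$ are independent, centered and bounded by one. Expanding the fourth power gives $\mathbb E_p\|\sum_i\xi_iw_i\|^4\le3(\sum_i\|w_i\|^2)^2$ for any vectors $w_i$. Hence
$$\mathbb E_p\|Hv\|^4\le3L^2,\qquad\mathbb E_p\|N(e)\|^4\le3L^2\|e\|^4.$$
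By Cauchy–Schwarz, the right side of (13) has $L^2(\mathbb P_p)$ norm at most $CL\sum_\pm\|e^\pm\|$. Since $g\le(1+C\varepsilon)1_{\mathcal G}$, part (ii) follows.

### 7.6 Proof of Proposition 4.1

One pass through Steps 1–2 accepts a given $S$ with probability $\nu(S)/2$. The output therefore has the correct law, and the expected number of passes is two. A basis can be drawn with probability $D(B)$ in polynomial time (Deshpande & Rademacher, 2010). It remains to produce an unbiased estimate of $w$ with values in $[0,2]$.

Call a function *$\omega$-estimable* if, at any argument, an unbiased estimate in $[-\omega,\omega]$ can be drawn in expected polynomial time. A sum of $\omega_j$-estimable terms is $(\sum_j\omega_j)$-estimable: choose a term with probability proportional to $\omega_j$ and rescale. In (10) and (12), the bounds decay geometrically and the $j$th term needs $O(j)$ transitions, so the expected time remains polynomial.

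Every kernel in (9) can be sampled coordinate by coordinate, and $r$ can be computed directly. Thus, $\mathcal A$ maps $\omega$-estimable functions to $C\varepsilon\omega$-estimable ones, using one evaluation. By (10), $\phi-1$ is $\frac12$-estimable. Multiplying an estimate of $\phi$ by $b1_{\mathcal G}$ gives the required estimate of $g$.

Similarly, (11) shows that $\mathcal N\Delta$ multiplies the bound by at most $5dL$. For its second term, choose $i\in B$ with probability $\ell_i/(dL)$, and return zero with the remaining probability. Then draw $B'$ until it contains $i$. The expected number of draws is $1/L\le n$.

It remains to estimate $(n^3-1)h$. Choose one of the two conditional laws in the definition of $h$ at random, draw $S$, and draw an estimate $\hat\phi\in[\frac12,\frac32]$ of $\phi(S)$. Declaring success with probability $\frac23\hat\phi\,1_{\mathcal G^c}(S)$ gives a coin with success probability $h(B)/3$.

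Theorem 1 of Huber (2016) shows that, for $\Gamma>1$, a coin with unknown success probability $x\le1/(2\Gamma)$ can simulate one with probability $\Gamma x$, using at most $19\Gamma$ flips in expectation. Taking $\Gamma=n^5$ shows that $(n^3-1)h$ is $3n^{-2}$-estimable. By (12), $\psi-1$ is $\frac12$-estimable, as required.

### 7.7 Proof of Theorem 4.2

*Step 1: the covariates.* Write $d=2^k$, $n_1=m=2^{k_1}$ and $n_2=2^{17}m=2^{k_2}$. Then $k\le k_1\le2k-17$ and $k_2\le2k$. For $t=1,2$, we choose a set $\Omega_t\subseteq\mathbb F_2^{k_t}$ of size $d$. For $\gamma\ne0$, let $N_t(\gamma)$ count the ordered pairs in $\Omega_t$ with sum $\gamma$.

Let $\Omega_1$ be any $d$-set containing two $(k-1)$-dimensional subspaces whose sum is $\mathbb F_2^{k_1}$. Their intersection has $2^{2k-2-k_1}$ elements, so $N_1(\gamma)\ge d^2/(4n_1)$.

Let $\Omega_2=\{(x,\pi(x^3)):x\in\mathbb F_{2^k}\}$, where $\pi$ is a surjective $\mathbb F_2$-linear map onto $\mathbb F_2^{k_2-k}$. For $\alpha\ne0$, the quadratic $x^3+(x+\alpha)^3$ takes each value at most twice. Each fiber of $\pi$ has $2^{2k-k_2}$ elements, so $N_2(\gamma)\le2d^2/n_2$.

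The population is the disjoint union of $I_1=\mathbb F_2^{k_1}$ and $I_2=\mathbb F_2^{k_2}$. Order each $\Omega_t$ arbitrarily, and set
$$u_i=(2n_t)^{-1/2}\left((-1)^{\omega\cdot i}\right)_{\omega\in\Omega_t},\qquad i\in I_t.$$
Orthogonality of characters gives $A_{I_1}=A_{I_2}=I/2$. Thus $X=\sqrt n\,U$ satisfies $X^\top X=nI$, and its entries have magnitude at most $\sqrt{n/(2n_1)}<257$.

*Step 2: an inequality for every partition.* Let $f_t=|S\cap I_t|/n_t$ and $s_t=f_t/2$. Write $A_{S\cap I_t}=s_tI+H_t$, where $H_t$ has zero diagonal. The off-diagonal entry $(\omega,\omega')$ of $H_t$ is half the Fourier coefficient of $1_{S\cap I_t}$ at $\omega+\omega'$. By Parseval's identity, the squares of the nonconstant coefficients sum to $f_t(1-f_t)$. Hence
$$\|H_1\|_F^2\ge\frac{f_1(1-f_1)d^2}{16n_1},\qquad\|H_2\|_F^2\le\frac{d^2}{8n_2}.\tag{14}$$

Let $s=s_1+s_2$, $H=H_1+H_2$ and $T(S)=\operatorname{tr}(A_S^{-1}A_{S\cap I_2})$. For $0<x\le1$,
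$$\frac1x=\frac1s-\frac{x-s}{s^2}+\frac{(x-s)^2}{s^2x}\ge\frac1s-\frac{x-s}{s^2}+\frac{(x-s)^2}{s^2}.$$
Apply this to $A_S=sI+H$, and take the trace against $s_2I+H_2\succeq0$. Since $H,H_2$ are traceless and $\|H\|_2\le1$,
$$T(S)\ge\frac{ds_2}s+\frac{s_2\|H\|_F^2-2\|H\|_F\|H_2\|_F}{s^2}.\tag{15}$$
The same bound holds for $S^c$, with $s_2'=\frac12-s_2$ and $s'=1-s$.

*Step 3: efficient partitions.* Suppose that $\operatorname{eff}(Z)\ge\frac12$. The inequality of arithmetic and geometric means gives $\operatorname{eff}(Z)\le4ss'$. Thus $ss'\ge\frac18$, and $s,s'\ge\frac17$. We claim that
$$\frac1d\max\{T(S),T(S^c)\}\ge\frac12+\frac d{800n_1}.\tag{16}$$

*Case 1: $f_1<\frac1{10}$ or $f_1>\frac9{10}$.* By symmetry, assume the former. Then $s_2/s\ge\frac{13}{20}$ and $s_2\ge\frac1{11}$. The last term of (15) is at least
$$-\frac{\|H_2\|_F^2}{s_2s^2}\ge-\frac{539d^2}{8n_2}\ge-\frac d{20}.$$
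Hence $T(S)\ge3d/5$, which implies (16) because $d\le n_1$.

*Case 2: $\frac1{10}\le f_1\le\frac9{10}$.* By (14), $\|H_1\|_F^2\ge d^2/(180n_1)$ and $\|H_1\|_F\ge65\|H_2\|_F$. Therefore $\|H\|_F\ge64\|H_2\|_F$ and $\|H\|_F^2\ge d^2/(200n_1)$. Using $s_2/s+s_2'/s'\ge\frac12$ and $1/s+1/s'\le8$, we obtain from (15)
$$sT(S)+s'T(S^c)\ge\frac d2+\frac12\|H\|_F^2-16\|H\|_F\|H_2\|_F\ge\frac d2+\frac14\|H\|_F^2.$$
Since $s+s'=1$, this proves (16).

*Step 4: the outcomes.* Let $\tau_j(S)=(A_S^{-1}A_{S\cap I_2})_{jj}-\frac12$. By (16), Cauchy–Schwarz and the assumption on the design,
$$\frac1d\sum_{j=1}^d\mathbb E\left[\tau_j(S)^2+\tau_j(S^c)^2\right]\ge\frac12\left(\frac d{800n_1}\right)^2.$$
Thus, for some $j$ and one of the two groups, $\mathbb E\tau_j^2\ge\frac14(d/(800n_1))^2$. Give that group the potential outcomes $x_{ij}1\{i\in I_2\}$, and set the other potential outcomes to zero. Then $\hat\theta_j-\theta_j^*=\pm\frac12\sqrt n\,\tau_j$. Since $n\ge n_1$, the theorem follows.

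### 7.8 Proof of Theorem 5.1

In this proof and the next two, set
$$m=\frac{9d^2}\delta,\qquad\lambda=mL,\qquad\gamma=\frac{50\lambda}\delta=0.9\,\eta,\qquad p=\frac{1+\gamma}2,\qquad q=1-p,\qquad\rho=\frac qp.$$
Note that $q\ge\frac14$ and $\lambda\le0.009\,\delta$. Fix $W\in\mathcal W$ and $Q\succeq0$ with $Q\mathbf 1=0$. We use two technical lemmas, which are proved in Sections 7.9 and 7.10.

**Lemma 7.1.** *There is $z\in[0,1]^n$ with at most $m$ fractional coordinates such that*
$$U^\top\operatorname{diag}(z)U=pI,\qquad U^\top\operatorname{diag}(z)W+W^\top\operatorname{diag}(z)U=0,\qquad\mathbf 1^\top z=pn,\tag{17}$$
*and*
$$z^\top Qz+\sum_iQ_{ii}z_i(1-z_i)\le\tfrac14\left(1+\tfrac\delta2\right)\operatorname{tr}Q.\tag{18}$$

**Lemma 7.2.** *For such a vector $z$, let $\mathbb P_z$ place each $i$ in $S$ independently with probability $z_i$. There is a probability distribution, with density at most $1+\delta/3$ relative to $\mathbb P_z$, under which $\mathbb EF_W(S)=0$.*

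Let $\mathcal Z$ be the set of partitions with $\|M\|_2\le\eta$ and $|\mathbf 1^\top Z|\le\eta n$. All of these are admissible. Every partition in the support of $\mathbb P_z$ belongs to $\mathcal Z$. Indeed, (17) and $nL\ge1$ give
$$\|M\|_2\le\gamma+2\lambda\le\eta,\qquad|\mathbf 1^\top Z|\le\gamma n+2m\le(\gamma+2\lambda)n.$$

Since $Q\mathbf 1=0$, the expectation of $Z^\top QZ$ under $\mathbb P_z$ is four times the left side of (18). Under the distribution of Lemma 7.2, it is therefore at most $(1+\frac\delta3)(1+\frac\delta2)\operatorname{tr}Q\le(1+\delta)\operatorname{tr}Q$. Thus, for every $(W,Q)$, some distribution on $\mathcal Z$ satisfies
$$\mathbb E\left[F_W(S)+Z^\top QZ\right]-(1+\delta)\operatorname{tr}Q\le0.\tag{19}$$

The left side is affine in the distribution, which ranges over a simplex. It is linear in $(W,Q)$, which ranges over a convex cone. By the minimax theorem, one distribution satisfies (19) for all $(W,Q)$. Both $\mathcal Z$ and (19) are invariant under $Z\mapsto-Z$, so we may take it to be symmetric.

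Taking $Q=0$ and both signs of $W$ gives unbiasedness, by Proposition 3.1. Taking $W=0$ and $Q=ww^\top$ gives (ii). The objective $f$ differs by a constant from $\log\det(I-M^2)\le0$. Hence the optimality gap is at most $-d\log(1-\eta^2)\le2d\eta^2$, proving (i).

For (iii), rewrite (1) as
$$\hat\theta-\theta^*=\tfrac12\sum_\pm(I\pm M)^{-1}U^\top\operatorname{diag}(Z)e^\pm,$$
where $\|(I\pm M)^{-1}-I\|_2\le2\eta$. If $U^\top e=0$, each vector $(u_{ij}e_i)_{i=1}^n$ is orthogonal to $\mathbf 1$. Part (ii) then gives $\mathbb E\|U^\top\operatorname{diag}(Z)e\|^2\le(1+\delta)\sigma(e)^2$. The triangle inequality completes the proof.

### 7.9 Proof of Lemma 7.1

Define
$$\Phi(z)=z^\top Qz+\left(1+\tfrac\delta2\right)\sum_iQ_{ii}z_i(1-z_i).$$
The point $z=p\mathbf 1$ satisfies (17) and has $\Phi(z)\le\frac14(1+\frac\delta2)\operatorname{tr}Q$.

Suppose that the set $J$ of fractional coordinates has more than $m$ elements. There are at most $d^2+d+1\le3d^2$ equations in (17). The directions supported on $J$ that preserve them form a space of dimension at least $(1-\delta/3)|J|$. We claim that it contains $v\ne0$ with
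$$v^\top Qv\le\left(1+\tfrac\delta2\right)\sum_iQ_{ii}v_i^2.$$

If $Q_{ii}>0$ on $J$, rescale the coordinates so that the corresponding submatrix of $Q$ has unit diagonal. The Rayleigh quotients of an orthonormal basis of the rescaled space sum to at most $|J|$. One of them is therefore at most $(1-\delta/3)^{-1}\le1+\delta/2$. In general, apply this argument to $Q+tI$, normalize $v$, and take a subsequential limit as $t\downarrow0$.

The function $\Phi$ is concave along $v$. We can therefore move to one end of the segment through $z$ in $[0,1]^n$ without increasing $\Phi$. This preserves (17) and makes another coordinate integral. Repeating until at most $m$ fractional coordinates remain proves the lemma.

### 7.10 Proof of Lemma 7.2

Let $J_0$ be the set of fractional coordinates, and let $\xi=1_S-z$. The monomials $\xi^J=\prod_{i\in J}\xi_i$, for $J\subseteq J_0$, form an orthogonal basis of $L^2(\mathbb P_z)$. We now define $\mathcal T$ by $\mathcal T\xi^J=(-\rho)^{|J|}\xi^J$. This operator is self-adjoint, although it need not be a Markov kernel.

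*Step 1: a sufficient identity.* For $x\in\mathbb R^n$, define
$$t(x)=\frac d{ds}\det\left(I+U^\top\operatorname{diag}(x)(U+sW)\right)\Big|_{s=0}.$$
Each $x_i$ multiplies a matrix of rank at most one, so $t$ is affine in each coordinate. Also, $t(0)=0$. Therefore $G=t(-\xi/q)$ satisfies $\mathbb E_zG=0$ and $\mathcal TG=t(\xi/p)$.

Let $H=U^\top\operatorname{diag}(\xi)U$, $a=\det(I+H/p)$ and $b=\det(I-H/q)$. By (17), $A_S=pI+H$ and $A_{S^c}=qI-H$. Moreover, $U^\top\operatorname{diag}(z)W$ is antisymmetric, so its trace against any symmetric matrix vanishes. Using $U^\top W=0$, we obtain
$$F_W(S)=\operatorname{tr}\left((A_S^{-1}-A_{S^c}^{-1})U^\top\operatorname{diag}(\xi)W\right)=\frac{\mathcal TG}a+\frac Gb.$$

Let $r=b/a-1$. If $\phi+\mathcal T((1+r)\phi)=2$, then $g=b\phi$ satisfies
$$\mathbb E_z[gF_W]=\mathbb E_z\left[G\left(\mathcal T((1+r)\phi)+\phi\right)\right]=2\,\mathbb E_zG=0.\tag{20}$$

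*Step 2: a positive solution.* Let $\omega_i=\max(z_i,1-z_i)$, and define
$$\Big\|\sum_Jc_J\xi^J\Big\|_*=\sum_J|c_J|\prod_{i\in J}\omega_i.$$
This norm dominates the supremum norm. It is also submultiplicative, because $\xi_i^2=z_i(1-z_i)+(1-2z_i)\xi_i$ has norm $\omega_i^2$.

The coefficient of $\xi^J$ in $a$ is $p^{-|J|}\det(U_JU_J^\top)$. Hadamard's inequality bounds this determinant by $\prod_{i\in J}\ell_i$, and the same bound applies to $b$ with $q$ in place of $p$. Since $\sum_{i\in J_0}\ell_i\le\lambda\le0.009$,
$$\|a-1\|_*\le e^{2\lambda}-1\le2.1\lambda,\qquad\|b-1\|_*\le e^{4\lambda}-1\le4.1\lambda,\qquad\|r\|_*\le\frac{6.2\lambda}{1-2.1\lambda}\le7\lambda.$$

The operator $\mathcal S=(I+\mathcal T)^{-1}\mathcal T$ multiplies each monomial by a number of magnitude at most $\max\{\frac12,\frac\rho{1-\rho}\}\le\frac1{2\gamma}$. Hence $\phi\mapsto\mathcal S(r\phi)$ has norm at most $3.5\lambda/\gamma=0.07\delta$. The equation $\phi=1-\mathcal S(r\phi)$ therefore has a solution with $\|\phi-1\|_*\le0.08\delta$. This solution satisfies the identity required in Step 1.

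Since $\|b-1\|_*\le0.04\delta$, we have $\|g-1\|_*\le\delta/8$. Thus $g/\mathbb E_zg$ is a probability density bounded by $(1+\delta/8)/(1-\delta/8)\le1+\delta/3$. Together with (20), this proves the lemma.
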